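# Two-terminal Erasure Source-Broadcast with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary equiprobable source is broadcast over an erasure channel to two users, each of whom needs a fraction of it. Tan, Mahdaviani and Khisti showed that the point-to-point bound on the minmax latency is achievable for all demands when the stronger user reports its erasures. We consider an arbitrary memoryless feedback signal heard by the transmitter and both users. If the signal acknowledges reception by an identified user at least as often as the stronger user receives, then a single code keeps both users at their point-to-point bounds at all times. If the signal reveals the channel state of at least one user, this condition is also necessary, even for meeting the minmax bound for all demands. If it reveals the state of the weaker user, we determine the least distortion of the stronger user among codes that are point-to-point optimal for the weaker user. The converses apply to all codes, linear or not.

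## I. Introduction

Feedback lets a broadcaster choose transmissions that are useful to several receivers at once. On the erasure broadcast channel it enlarges the capacity region [3]. It also helps when users with different channels want different fractions of one source. In a heterogeneous network, however, the transmitter cannot choose who reports, and reports may be lost or corrupted. We ask which feedback allows two users to be served as quickly as if each were alone.

The closest work is that of Tan, Mahdaviani and Khisti [1]. They showed that feedback from both users gives each user its optimal latency. Their main result is that feedback from the stronger user alone still gives the optimal *minmax* latency. They left open whether it gives both individual latencies, and did not treat feedback from the weaker user alone. Three users are studied in [2], and the problem without feedback in [4]. For two private messages, Lin, Wang and Vahid [5] showed that feedback from a single user gives the same capacity region as feedback from both. Intermittent feedback for that problem is studied in [6]. Outer bounds for broadcasting a binary source without feedback, under Hamming distortion, appear in [7], [8].

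In this work the feedback is any memoryless signal heard by all three terminals. Theorem 1 gives a sufficient condition for both users to be optimal at every time. The condition is also necessary whenever one user's state is fully reported. This contains the latency results of [1] and answers its question on individual latencies. Theorem 3 treats feedback that reveals the weaker user's state, and gives the exact loss of the stronger user when the weaker user is optimal. If simultaneous erasures have positive probability, there are three consequences for the main result of [1]:

- It fails when the weaker user reports in place of the stronger user.
- It survives the independent loss of some positive fraction of the reports if and only if the channel is not physically degraded.
- It fails when the reports are flipped independently with any probability in $(0,1)$.

Our coding scheme builds on the idea in [1] of adding random linear combinations to a repeated symbol. The outer bound is the main new ingredient. It uses a degraded copy of the source, as in [9] and [7], and the area identity of [10], which is applied to related converses in [8]. We combine these with a resampling argument that reduces an arbitrary code to a stopping rule for one source symbol.

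## II. System Model

The source $S^N=(S(1),\dots,S(N))$ consists of independent equiprobable bits. In slot $t$ the transmitter sends a bit $X(t)$. User $i\in\{1,2\}$ observes $Y_i(t)=X(t)$ if $Z_i(t)=0$, and $Y_i(t)=\star$ if $Z_i(t)=1$. At the end of the slot, the transmitter and both users learn a feedback symbol $V(t)$.

The triples $(Z_1(t),Z_2(t),V(t))$ are i.i.d. and independent of the source. The symbol $V$ takes finitely many values, each with positive probability. We write
$$\epsilon_i=\Pr(Z_i=1),\qquad p_i=1-\epsilon_i,\qquad \epsilon_{12}=\Pr(Z_1=Z_2=1),$$
and assume $0<\epsilon_1<\epsilon_2<1$, so user 1 is the stronger user. The two models of [1] are $V=(Z_1,Z_2)$ and $V=Z_1$. Entropies are in bits, $h$ is the binary entropy function, and $[N]=\{1,\dots,N\}$.

**Definition 1.** An $(N,W,d_1,d_2)$ code consists of encoding functions $X(t)=f_t(S^N,V^{t-1})$, $t\in[W]$, and decoders $\hat S_i^N=g_i(Y_i^W,V^W)$, such that $\hat S_i(j)\in\{S(j),\star\}$ for all $j$ and
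$$\mathbb E\,|\{j:\hat S_i(j)=\star\}|\le Nd_i .$$

**Definition 2.** Latency $w$ is $(d_1,d_2)$-achievable if, for every $\delta>0$ and all large $N$, there is an $(N,\lfloor wN\rfloor,d_1+\delta,d_2+\delta)$ code.

The point-to-point bound requires $d_i\ge D_i^*(w):=(1-p_iw)^+$. Every achievable latency is therefore at least
$$w^+(d_1,d_2)=\max_i w_i^*(d_i),\qquad w_i^*(d_i)=\frac{1-d_i}{p_i}.$$

**Definition 3.** The feedback is *efficient* if, for every $\delta>0$ and all large $N$, there is one sequence of encoding functions with the following property. For every $t$, its first $t$ functions, with suitable decoders, form an $(N,t,D_1^*(t/N)+\delta,D_2^*(t/N)+\delta)$ code.

**Remark 1.** With efficient feedback, each user $i$ is served at its own optimal latency $w_i^*(d_i)$, and the transmitter need not know the demands.

## III. Source-broadcast with Partial Feedback

For each feedback value $v$, let
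$$m_v=\Pr(V=v,Z_2=0),\quad a_v=\Pr(V=v,Z_2=1),\quad c_v=\Pr(V=v,Z_1=Z_2=1).$$
For $i\in\{1,2\}$, let $\mathcal A_i=\{v:\Pr(V=v,Z_i=1)=0\}$. These values prove that user $i$ received the slot. The values in $\mathcal A_0=\{v:c_v=0\}$ prove that somebody received it. Define
$$\alpha=\Pr(V\in\mathcal A_1\cup\mathcal A_2),\qquad \beta=\Pr(V\in\mathcal A_0\ \text{or}\ Z_2=0).$$
In this section we prove the following.

**Theorem 1.**

1. The feedback is efficient if and only if $w^+(d_1,d_2)$ is $(d_1,d_2)$-achievable for all $d_1,d_2\in[0,1]$.
2. If $\alpha\ge p_1$, the feedback is efficient.
3. If the feedback is efficient, then $\beta\ge p_1$.
4. If $V$ determines $Z_1$, or if $V$ determines $Z_2$, then the feedback is efficient if and only if $\alpha\ge p_1$.

### A. Coding Scheme

#### 1) Repetition Coding

Suppose that one source symbol is repeated for a *session* of $\tau\ge0$ slots. Here $\tau$ is a stopping time for $V(1),V(2),\dots$ with finite mean, and it may depend on an independent random seed. By Wald's identity,
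$$\mathbb E\,|\{t\le\tau:Z_i(t)=0\}|=p_i\,\mathbb E\tau. \tag{1}$$
Let $e_2(\tau)$ be the probability that user 2 misses the whole session, and $e_{12}(\tau)$ the probability that both users do. Define
$$\phi(x)=\inf\{e_{12}(\tau):e_2(\tau)\ge x\},\qquad x\in[0,1]. \tag{2}$$

The choice $\tau=0$ is always feasible, so $0\le\phi\le1$. The function $\phi$ is nondecreasing. It is convex because the seed can select between two stopping times.

Next, given stopping times $\tau_v$, use one slot and then continue with $\tau_{V(1)}$. The resulting session has $e_2=\sum_v a_ve_2(\tau_v)$ and $e_{12}=\sum_v c_ve_{12}(\tau_v)$. Taking infima gives
$$\phi\Big(\sum_v a_vx_v\Big)\le\sum_v c_v\,\phi(x_v)\qquad\text{for all }x_v\in[0,1]. \tag{3}$$

Finally, choose $\kappa\in(0,1]$ with $c_v\ge\kappa a_v$ for all $v\notin\mathcal A_0$, and fix an integer $k\ge1$. The event that user 2 misses the session is covered by three cases.

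- The session lasts more than $k$ slots. This contributes at most $\epsilon_2^k$.
- Some feedback value in the session lies in $\mathcal A_0$. Then the first slot with $V\in\mathcal A_0$ or $Z_2=0$ has $Z_2=1$. This contributes at most $(\beta-p_2)/\beta$.
- The session has at most $k$ feedback values, all outside $\mathcal A_0$. For each such sequence, $\prod_t a_{v_t}\le\kappa^{-k}\prod_t c_{v_t}$. This contributes at most $\kappa^{-k}e_{12}(\tau)$.

Hence $\phi(x)\ge\kappa^k\,(x-1+p_2/\beta-\epsilon_2^k)$ for every $k$. We have shown the following.

**Lemma 1.** The function $\phi$ is convex, nondecreasing and continuous on $(0,1)$. It satisfies (3), and $\phi(x)>0$ for $x>1-p_2/\beta$.

#### 2) Inner Bound

A *rule* is a pair $(\tau,C)$, where $C\in\{0,1\}$ is determined by the seed and $V^\tau$. If $C=1$, the symbol enters a *pool* when its session ends. Let
$$r_i=\Pr\big(C=1,\ \text{or } Z_i(t)=0\text{ for some }t\le\tau\big).$$
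We show that both users can recover these fractions at any latency $w>0$ with
$$w\ge\max\{\mathbb E\tau,\ r_1/p_1,\ r_2/p_2\}. \tag{4}$$

Fix $\gamma\in(0,1)$, and put $n=\lfloor(1-\gamma)N\rfloor$ and $W=\lfloor wN\rfloor$. Run sessions for $S(1),\dots,S(n)$ in order, with independent seeds. Let $P(t)$ be the set of indices in the pool before slot $t$. During session $j$, send
$$X(t)=S(j)\oplus\bigoplus_{k\in P(t)}\Lambda(t,k)S(k),$$
where the $\Lambda(t,k)$ are independent equiprobable bits. After the last session, send the pool sum alone until slot $W$. The seeds and coefficients are known to all terminals. The sessions are i.i.d., so by (4) they all end before slot $W$ with probability tending to one.

Fix a user $i$. Let $M_j$ be the number of slots it receives in session $j$, and $M_\infty$ the number it receives after the last session. Its equations involve only the symbols indexed by
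$$J=\{j\le n: j\text{ is pooled, or }M_j\ge1\}.$$
Condition on the seeds, states and feedback. We bound the probability, over $\Lambda$, that the homogeneous equations have a nonzero solution $x\in\mathbb F_2^J$.

If a solution vanishes on the pooled indices, each received slot of session $j$ gives $x_j=0$, so $x=0$. Thus fix a nonzero assignment to the pooled indices, and let $l$ be its first nonzero index. In the slots after session $l$, its pool sums are independent equiprobable bits. For the assignment to extend to a solution, the received sums must satisfy the following conditions.

- In a pooled session $j>l$, they all equal $x_j$. This has probability $2^{-M_j}$.
- In an unpooled session $j>l$ with $M_j\ge1$, they all agree. This has probability $2^{1-M_j}$.
- After the last session, they all vanish. This has probability $2^{-M_\infty}$.

Each pooled index $j>l$ doubles the number of assignments. A nonzero solution therefore exists with probability at most $\sum_{l=1}^n2^{-\Gamma_l}$, where
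$$\Gamma_l=M_\infty+\sum_{j=l+1}^n\big(M_j-\mathbf 1\{j\in J\}\big).$$
By (1) and the strong law of large numbers, with probability tending to one and uniformly in $l$,
$$\Gamma_l=p_i(wN-n\,\mathbb E\tau)+(n-l)(p_i\,\mathbb E\tau-r_i)+o(N).$$
The main term is affine in $l$. By (4) it is at least $\gamma p_iwN$ at both $l=0$ and $l=n$, and hence for all $l$.

So, with probability tending to one, the equations have a unique solution and user $i$ recovers $|J|=nr_i+o(N)$ symbols. If the sessions overrun or the solution is not unique, the decoder outputs only erasures, so it never errs. Fix seeds and coefficients for which the probability that either user fails is at most its average. Letting $\gamma\to0$ gives the following.

**Lemma 2.** For any rule, every $w>0$ satisfying (4) is $(1-r_1,1-r_2)$-achievable.

### B. Outer Bound

We now show that $\phi$ limits every code that is nearly optimal for the weaker user.

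**Theorem 2.** Consider an $(N,W,d_1,d_2)$ code with $d_2\le1$. Put $w=W/N$ and $\Delta=d_2-(1-p_2w)\ge0$. For every $\eta\in(0,1)$ with $\eta\le p_2w$,
$$d_1\ge\phi\big((d_2-\Delta/\eta)^+\big)-2\sqrt{\frac{w}{1-\eta}\,h\Big(\frac{\eta}{2p_2w}\Big)}. \tag{5}$$
Consequently, if $0<w<1/p_2$ and $w$ is $(d_1,D_2^*(w))$-achievable, then
$$d_1\ge\phi(D_2^*(w)). \tag{6}$$

To obtain (6), apply (5) to the codes of Definition 2, which have $\Delta\le\delta$. Let $N\to\infty$, then $\delta\to0$, then $\eta\to0$, using the continuity of $\phi$ on $(0,1)$. The rest of this subsection proves (5).

#### 1) Bhattacharyya Parameters

For a bit $T$ and an observation $O$, let $\pi=\Pr(T=1\mid O)$ and
$$B(T\mid O)=\mathbb E\big[2\sqrt{\pi(1-\pi)}\big].$$
If $T$ is equiprobable, this equals the *affinity* $\sum_o\sqrt{\Pr(o\mid T=0)\Pr(o\mid T=1)}$. By concavity, further conditioning does not increase $B$. We use the standard inequalities [11]
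$$4\pi(1-\pi)\le h(\pi)\le2\sqrt{\pi(1-\pi)}. \tag{7}$$
In particular, $B(T\mid O)\ge H(T\mid O)$.

We also need
$$B(T\mid O)\le B(T\mid O,O')+2\sqrt{I(T;O'\mid O)}. \tag{8}$$
To prove it, put $\pi'=\Pr(T=1\mid O,O')$, and consider the unit vectors $z=(\sqrt\pi,\sqrt{1-\pi})$ and $z'=(\sqrt{\pi'},\sqrt{1-\pi'})$. The Cauchy–Schwarz inequality gives
$$|2z_1z_2-2z_1'z_2'|\le\|z+z'\|\,\|z-z'\|\le2\|z-z'\|.$$
Moreover $\|z-z'\|^2=2-2\langle z,z'\rangle\le-2\ln\langle z,z'\rangle$. By Jensen's inequality, this is at most the binary relative entropy $D(\pi'\|\pi)$, whose mean is $I(T;O'\mid O)$. Taking expectations gives (8).

#### 2) Revealing Most of the Source

Let $F_t=(V^t,Y_2^t)$ and $F=F_W$. For $u\subseteq[N]$, write $S_u=(S(j))_{j\in u}$. The pair $(V(t),Z_2(t))$ is independent of $(S^N,F_{t-1})$, and the latter determines $X(t)$. The chain rule therefore gives
$$I(S^N;F\mid S_u)=p_2\sum_{t=1}^WH(X(t)\mid S_u,F_{t-1}). \tag{9}$$
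With $u=\emptyset$, this yields $H(S^N\mid F)\ge N-p_2W=N(d_2-\Delta)$.

Let $U_\lambda$ be a random set, independent of the system, that contains each index independently with probability $\lambda$. Define
$$\chi(\lambda)=\frac1N\sum_{j=1}^NH\big(S(j)\mid U_\lambda,S_{U_\lambda\setminus\{j\}},F\big).$$
This function is nonincreasing. Also $\chi(0)\le d_2$, since $F$ determines every symbol that user 2 outputs.

Give the indices independent uniform labels in $[0,1]$, and expand $H(S^N\mid F)$ by the chain rule in label order. Averaging over the labels gives the area identity $\int_0^1\chi(\lambda)\,d\lambda=H(S^N\mid F)/N$. Hence $(1-\eta)d_2+\eta\,\chi(1-\eta)\ge d_2-\Delta$, and so
$$\chi(1-\eta)\ge(d_2-\Delta/\eta)^+. \tag{10}$$

Set $U=U_{1-\eta}$. The left side of (9) is at most $N-|u|$, so
$$\sum_{t=1}^WH(X(t)\mid U,S_U,F_{t-1})\le\eta N/p_2. \tag{11}$$

#### 3) Resampling the Erased Inputs

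Fix $U=u$. Let $K_t(\cdot\mid S_u,F_{t-1})$ be the conditional law of $X(t)$, defined arbitrarily on histories of probability zero. If $Z_2(t)=0$, set $\tilde X(t)=X(t)$. Otherwise draw $\tilde X(t)$ from $K_t(\cdot\mid S_u,F_{t-1})$ using fresh randomness.

Let $G_t$ consist of $V^t,Z_1^t,Z_2^t$, together with $\tilde X(s)$ for every slot $s\le t$ received by at least one user. Put $G=G_W$. Note that $G_t$ determines $F_t$.

Given $(S^N,F_{t-1})$, the law of the rest of $G_{t-1}$ depends only on $(S_u,F_{t-1})$. Indeed, the conditional law of $Z_1^{t-1}$ depends only on $(V^{t-1},Z_2^{t-1})$, and the resampled bits use only the kernels $K_s$. So $X(t)$ still has law $K_t(\cdot\mid S_u,F_{t-1})$ given $(S_u,G_{t-1})$. This proves the following property.

> **(R)** Given $(S_u,G_{t-1})$, the triple $(Z_1(t),Z_2(t),V(t))$ has its usual law, and $\tilde X(t)$ is independent of it with law $K_t(\cdot\mid S_u,F_{t-1})$.

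Two independent bits with mean $\pi$ differ with probability $2\pi(1-\pi)\le h(\pi)/2$. By (11), $\sum_t\Pr(X(t)\ne\tilde X(t))\le\eta N/(2p_2)$. The true output $Y_1^W$ is determined by $G$ and $X^W\oplus\tilde X^W$. Since $h$ is concave, and increasing on $[0,1/2]$,
$$H(Y_1^W\mid U,G)\le W\,h\Big(\frac{\eta}{2p_2w}\Big). \tag{12}$$

#### 4) Reduction to One Symbol

We claim that for every $u$ and every $j\in u$,
$$B(S(j)\mid S_{u\setminus\{j\}},G)\ge\phi\big(B(S(j)\mid S_{u\setminus\{j\}},F)\big). \tag{13}$$

Fix the value of $S_{u\setminus\{j\}}$. The hypotheses $S(j)=0$ and $S(j)=1$ are then equally likely. By (R), under either hypothesis the law of the future of $G$ depends on the past only through the current history of $F$.

For a history $f$ of length $t-1$, let $x$ be the affinity between the two laws of the future of $F$. Let $y$ be the corresponding affinity for $G$. Both lie in $[0,1]$. We prove $y\ge\phi(x)$ by backward induction on the length of $f$. At length $W$ we have $x=y=1$, and $\phi(1)\le1$.

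For $\xi\in\{0,1\}$, put
$$b_\xi=\sqrt{K_t(\xi\mid S(j)=0,f)\,K_t(\xi\mid S(j)=1,f)},\qquad b=b_0+b_1\le1.$$
Let $x_v,y_v$ be the affinities when $f$ is extended by $(v,\star)$. Let $x_{v\xi},y_{v\xi}$ be those when it is extended by $(v,\xi)$. Property (R) gives
$$x=\sum_va_vx_v+\sum_{v,\xi}m_vb_\xi x_{v\xi},\qquad
y=\sum_v\big(c_v+(a_v-c_v)b\big)y_v+\sum_{v,\xi}m_vb_\xi y_{v\xi}.$$
Therefore
$$\begin{aligned}
y&\overset{(a)}{\ge}(1-b)\sum_vc_v\phi(x_v)+b\sum_va_v\phi(x_v)+\sum_{v,\xi}m_vb_\xi\phi(x_{v\xi})\\
&\overset{(b)}{\ge}(1-b)\,\phi\Big(\sum_va_vx_v\Big)+b\sum_va_v\phi(x_v)+\sum_{v,\xi}m_vb_\xi\phi(x_{v\xi})\\
&\overset{(c)}{\ge}\phi(x),
\end{aligned}$$
where

- (a) is the induction hypothesis;
- (b) is (3);
- (c) is Jensen's inequality, since the weights sum to $(1-b)+b\epsilon_2+bp_2=1$ and the arguments have weighted mean $x$.

Apply this to the empty history and average over $S_{u\setminus\{j\}}$. The convexity of $\phi$ gives (13).

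#### 5) Return to the Stronger User

For $j\in u$, put $O_j=(S_{u\cap[j-1]},G)$ and $I_{j,u}=I(S(j);Y_1^W\mid O_j)$. Then
$$\begin{aligned}
\Pr(\hat S_1(j)=\star)+2\sqrt{I_{j,u}}
&\overset{(a)}{\ge}B(S(j)\mid O_j,Y_1^W)+2\sqrt{I_{j,u}}\\
&\overset{(b)}{\ge}B(S(j)\mid S_{u\setminus\{j\}},G)\\
&\overset{(c)}{\ge}\phi\big(H(S(j)\mid S_{u\setminus\{j\}},F)\big),
\end{aligned}\tag{14}$$
where

- (a) holds because $(O_j,Y_1^W)$ determines $\hat S_1(j)$, and the posterior is degenerate when $\hat S_1(j)\ne\star$;
- (b) uses (8), followed by further conditioning;
- (c) uses (13), (7) and the monotonicity of $\phi$.

Average (14) over a uniform index $j$ and over $U$ conditioned to contain $j$. By convexity and (10), the right side averages to at least $\phi((d_2-\Delta/\eta)^+)$.

By the chain rule, $\sum_{j\in u}I_{j,u}\le H(Y_1^W\mid U=u,G)$. So by (12), the average of $I_{j,u}$ is at most $\frac{w}{1-\eta}h\big(\frac{\eta}{2p_2w}\big)$. The concavity of the square root now gives (5). ∎

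### C. Minmax Latency Optimality

We now prove Theorem 1. Put $\rho=1-p_2/p_1$, and consider the statement
$$1/p_1\ \text{ is }(0,\rho)\text{-achievable}. \tag{15}$$

#### 1) One Demand Pair Decides

Efficient feedback achieves $w^+$ for all demands. This in turn implies (15), because $w^+(0,\rho)=1/p_1$. To prove part 1, it remains to show that (15) implies efficiency.

Fix a small $\gamma>0$ and an $(n,\lfloor n/p_1\rfloor,\gamma,\rho+\gamma)$ code, and let $N\to\infty$ with $n$ fixed. Apply the code to consecutive source blocks of length $n$. At any time $t\le N/p_1$, at least $p_1t/n-1$ blocks are complete. User $i$ has then recovered at least $p_it-\gamma N-n$ symbols on average. This covers both users up to time $N/p_1$, and user 1 from then on.

Divide the blocks into $Q=\lceil1/\gamma\rceil$ groups of $L=N/Q-O(1)$ symbols each. By the law of large numbers, with probability tending to one, user 2 lacks at most $(\rho+2\gamma)L$ symbols in each group.

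Starting after slot $\lceil N/p_1\rceil$, send $\lceil(\rho+4\gamma)L/p_2\rceil$ uniformly random parities of each group in turn. With probability tending to one, user 2 receives at least $(\rho+3\gamma)L$ of them. They then determine its missing symbols except with probability at most $2^{-\gamma L}$. Fix the parities by averaging.

Group $m$ ends at latency $1/p_1+(m/Q)(\rho+4\gamma)/p_2+o(1)$. From then on, user 2 has distortion at most $(1-m/Q)(\rho+2\gamma)+o(1)$. At every time $t$, its distortion is therefore at most $D_2^*(t/N)+7\gamma+o(1)$. Since $\gamma$ is arbitrary, part 1 follows.

#### 2) Sufficiency

Suppose that a rule satisfies
$$\mathbb E\tau\le1/p_1,\qquad r_1=1,\qquad r_2\le p_2/p_1. \tag{16}$$
Pool each otherwise unpooled symbol with a probability chosen so that $r_2=p_2/p_1$. Lemma 2 then gives (15), so the feedback is efficient.

If $\alpha\ge p_1$, let $\tau$ be the first time that $V\in\mathcal A_1\cup\mathcal A_2$. Set $C=1$ exactly when $V(\tau)\in\mathcal A_2$. Then $\mathbb E\tau=1/\alpha\le1/p_1$. An unpooled symbol has $Z_1(\tau)=0$, so $r_1=1$. A pooled symbol has $Z_2(\tau)=0$, so (1) gives $r_2\le p_2\mathbb E\tau\le p_2/p_1$. Thus (16) holds, which proves part 2.

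#### 3) Necessity

If the feedback is efficient, then (15) and (6) give $\phi(\rho)=0$. By Lemma 1, $\rho\le1-p_2/\beta$, that is, $\beta\ge p_1$. This proves part 3.

If $V$ determines $Z_1$, then $\alpha\ge p_1$ automatically, and part 2 applies. If $V$ determines $Z_2$, the events $\{Z_2=0\}$ and $\{V\in\mathcal A_2\}$ coincide, and $\mathcal A_0=\mathcal A_1\cup\mathcal A_2$. Hence $\alpha=\beta$, and parts 2 and 3 give part 4. ∎

## IV. Source-broadcast with Feedback from the Weaker User

When the weaker user's state is reported, the inner and outer bounds meet along that user's point-to-point curve, whether or not the feedback is efficient.

**Theorem 3.** Suppose that $V$ determines $Z_2$. Let $0<w<1/p_2$ and $d_2=D_2^*(w)$. Then $w$ is $(d_1,d_2)$-achievable if and only if
$$d_1\ge\max\{D_1^*(w),\ \phi(d_2)\}. \tag{17}$$
If $V=Z_2$, then for every integer $k\ge0$ and $\epsilon_2^{k+1}\le x\le\epsilon_2^k$,
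$$\phi(x)=\epsilon_{12}^k-\frac{1-\epsilon_{12}}{1-\epsilon_2}\Big(\frac{\epsilon_{12}}{\epsilon_2}\Big)^k(\epsilon_2^k-x), \tag{18}$$
with the convention $0^0=1$.

In particular, for such feedback, if $0<d_2<1$ and $w_2^*(d_2)\ge w_1^*(d_1)$, the minmax bound is achievable exactly when $d_1\ge\phi(d_2)$.

### A. Coding Scheme

The necessity of (17) follows from the point-to-point bound and (6). For sufficiency, fix $\gamma>0$ and choose $\tau$ with $e_2(\tau)\ge d_2$ and $e_{12}(\tau)\le\phi(d_2)+\gamma$.

Lengthen the session by a large fixed number of slots, with a probability chosen so that $e_2(\tau)=d_2$. This does not increase $e_{12}$. Then cut the session off at the first slot that user 2 receives. This is permitted because $V$ determines $Z_2$, and it changes neither $e_2$ nor $e_{12}$. User 2 now receives at most one slot per session, so (1) gives $\mathbb E\tau=(1-d_2)/p_2=w$.

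If user 2 received a slot, pool the symbol with probability $\theta$. Otherwise do not pool it. For every $\theta$ we have $r_2=p_2w$. The value of $r_1$ is affine and nondecreasing in $\theta$. At $\theta=0$ it is at most $p_1w$ by (1), and at $\theta=1$ it equals $1-e_{12}(\tau)$. We may therefore choose $\theta$ so that
$$r_1=\min\{p_1w,\ 1-e_{12}(\tau)\}.$$
Condition (4) holds. Lemma 2 and $\gamma\to0$ give the sufficiency of (17).

### B. One-sided Feedback

Let $V=Z_2$. Denote by $\psi$ the function on the right of (18), with $\psi(0)=0$. It interpolates linearly between the points $(\epsilon_2^k,\epsilon_{12}^k)$. Its slopes show that it is convex and nondecreasing.

For a stopping time $\tau$, let $R$ be its value when every report is an erasure. This value depends only on the seed, and
$$e_2(\tau)=\mathbb E\,\epsilon_2^R,\qquad e_{12}(\tau)=\mathbb E\,\epsilon_{12}^R=\mathbb E\,\psi(\epsilon_2^R).$$
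Jensen's inequality gives $e_{12}(\tau)\ge\psi(e_2(\tau))$, with equality when $R$ takes two consecutive values. Thus $\phi=\psi$ on $(0,1]$, which completes the proof of Theorem 3. ∎

As an example, take independent erasures with $\epsilon_1=0.5$ and $\epsilon_2=0.6$, and let $w=2$ and $d_2=0.2$. Feedback from the stronger user gives $d_1=0$. With feedback from the weaker user alone, the least achievable $d_1$ is exactly $\phi(0.2)=0.0235$.

## V. Source-broadcast with Unreliable Feedback

Suppose that each report of the stronger user gets through independently with probability $q\in(0,1]$. Let $Z_1'$ equal $Z_1$ when it does, and a blank symbol otherwise. Put
$$\nu=\epsilon_2-\epsilon_{12},\qquad q_0=\frac{\epsilon_2-\epsilon_1}{\nu},\qquad \mu_k=\min\Big\{1,\ \frac{q}{1-(1-qp_1)^k}\Big\}.$$

**Corollary 1.** Assume $\epsilon_{12}>0$.

1. The feedback $V=(Z_1',Z_2)$ is efficient if and only if $q\ge q_0$.
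2. The feedback $V=Z_1'$ is efficient only if $q\ge q_0$. It is efficient if, for some integer $k\ge1$,
$$\mu_k\,q\nu\sum_{m=0}^{k-1}(\epsilon_2-q\nu)^m\ge1-\frac{p_2}{p_1}. \tag{19}$$
In particular, it is efficient for some $q<1$ if and only if $\epsilon_{12}<\epsilon_1$.
3. If $V$ is obtained from $(Z_1,Z_2)$ through a channel whose transition probabilities are all positive, it is not efficient.

*Proof.* In part 1, $\alpha=p_2+q\nu$, and $V$ determines $Z_2$. In part 2, $\beta=p_2+q\nu$. In part 3, $\mathcal A_0$ is empty, so $\beta=p_2<p_1$. Theorem 1 then gives parts 1 and 3, and the necessity in part 2.

For sufficiency in part 2, use the following rule. With probability $1-\mu_k$, take $\tau=0$ and pool the symbol. Otherwise repeat it until $V=0$ or until $k$ slots have passed, and pool it exactly when no report $V=0$ has arrived. Then $r_1=1$ and
$$\mathbb E\tau=\mu_k\,\frac{1-(1-qp_1)^k}{qp_1}\le\frac1{p_1}.$$
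The left side of (19) equals $1-r_2$, so (16) holds.

If $\epsilon_{12}=\epsilon_1$, then $q_0=1$. If $\epsilon_{12}<\epsilon_1$, take $q=1$ and let $k\to\infty$. The left side of (19) tends to $1-p_2/(1-\epsilon_{12})$, which exceeds $1-p_2/p_1$. So (19) is strict for some $k$, and by continuity it holds for some $q<1$. ∎

For the channel in the example of Section IV, (19) holds with $k=2$ and $q=0.46$. Both users can thus be optimal at all times, although the weaker user is silent and more than half of the stronger user's reports are lost. If the weaker user also reports, the exact threshold is $q_0=1/3$.

## VI. Conclusion

For public memoryless feedback that reveals at least one user's state, we have characterized when the point-to-point bound is achievable for all demands. Acknowledged receptions must be at least as frequent as receptions by the stronger user. One code is then optimal for both users at every time. When the weaker user reports, we have also found the exact distortion of the stronger user along the weaker user's point-to-point curve.

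Two questions remain open. If neither state is fully reported, Theorem 1 does not decide the range $\alpha<p_1\le\beta$. When $w^+$ is not achievable, Lemma 2 and Theorem 2 bound the minimum latency but do not determine it.
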